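# A cycle criterion for exact adaptation of parallel Markov chains with applications to adaptive evolutionary Monte Carlo

Claude

*Autonomous unpublished manuscript*

**Abstract** We determine which past samples parallel Markov chains may learn from without disturbing their target, when the training set of each move is prescribed in advance. The product target is preserved for every target and every learning rule if and only if a directed graph built from the training sets has no cycle. When each kernel dominates a given multiple of its target, we also find the exact worst-case total variation error at every time: it equals a percolation probability. We apply these results to adaptive evolutionary Monte Carlo. Two populations that take turns fitting trees for each other preserve the target with no diminishing adaptation, and converge geometrically under the minorisation condition. Their training sets, the samples since the last data-mining operation, cannot be enlarged without losing exactness for some learning rule. We also show that independence samplers that learn from each other's current positions can, in the worst case, need a burn-in exponential in the number of chains.

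**Keywords** Adaptive MCMC · Evolutionary Monte Carlo · Ensemble samplers · Percolation

## 1 Introduction

An adaptive Markov chain Monte Carlo (MCMC) algorithm chooses its kernels by looking at its own output. Each kernel may preserve the target while the algorithm as a whole does not. The usual remedy is to let the learning die out.

Our motivating example is the adaptive evolutionary Monte Carlo (AEMC) algorithm of Ren et al. (2008). It updates a population of $n$ chains by $M$ iterations of evolutionary Monte Carlo (EMC; Liang and Wong 2000). A classification tree then supplies the proposal for one sweep of independence sampling, called the data-mining operation. The tree is refitted with probability $P_k=k^{-0.1}$, and ergodicity is deduced from $P_k\to0$. To save computation, it is trained only on the samples collected since the previous data-mining operation.

With several chains and a choice of training window, a different remedy suggests itself: restrict what each move may look at, and never stop learning. We therefore ask:

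*Which past samples, of which chains, may each move be trained on, if the algorithm is to be correct whatever is learned from them?*

Two safe choices are familiar. A chain may use the current positions of the other chains, or the whole history of a pilot chain that never learns from it. We know of no description of all safe choices, or of the cost of an unsafe one.

This paper gives both, for training sets prescribed in advance. Theorem 1 shows that a choice is safe exactly when the algorithm could also be scheduled backwards in time. Theorem 2 gives the exact worst-case error of any choice, for kernels that dominate given multiples of their targets. Both allow moves that act on several chains, such as crossover and exchange. For schedules that repeat in rounds of single-chain moves, Theorem 3 gives a dichotomy under the same minorisation: either every learning rule converges geometrically, or some rule gives inconsistent estimates. As an application, the window that Ren et al. chose for speed turns out to be the longest on which two alternating populations can safely train each other.

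Section 2 reviews related work. Section 3 states the general results and Sect. 4 applies them. Section 5 concludes, and the proofs are in the Appendix.

## 2 Related work

### 2.1 Methods with *diminishing* adaptation

Roberts and Rosenthal (2007) proved ergodicity when successive kernels become close and mixing times stay controlled. They also gave examples in which persistent adaptation fails. Craiu et al. (2009) applied this theory to chains that pool their histories. See Laitinen and Vihola (2024) and Hofstadler and Rudolf (2026) for recent limit theorems and error bounds. These results restrict how much or how often the kernel changes. Our criterion restricts neither.

### 2.2 Methods with *exact* adaptation

Ensemble samplers update some chains given the current positions of the others (Gilks et al. 1994; Goodman and Weare 2010). The work closest to ours is that of Nishihara et al. (2014), Hoffman and Sountsov (2022) and Chok et al. (2025). Nishihara et al. let two groups fit proposals for each other, and point out that a naive simultaneous update is invalid. Hoffman and Sountsov update several groups at once while one is held fixed. Chok et al. prove invariance for memoryless two-group samplers, but obtain it for their history-dependent versions only after adaptation is frozen. These papers establish the validity of particular schemes, whereas we give a necessary and sufficient condition that allows arbitrary memory.

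Gilks et al. (1998) adapt at regeneration times, and Holden et al. (2009) train an independence sampler on all evaluated points other than the current one. There the usable data depend on the outcome of the moves, so these methods lie outside our setting.

Our proofs use the splitting of Nummelin (1978). The feedback sets defined below are analogous to the stopping sets of erasure decoding (Di et al. 2002), and the cycle criterion resembles tests for database serializability (Papadimitriou 1979). Polyanskiy and Wu (2017), building on Evans and Schulman (1999), bound the influence of a source node in a Bayesian network by the probability of an open path. That bound measures how the start is forgotten and says nothing about bias. Theorem 2 measures the distance to the target, and uses invariance to identify a different percolation event.

## 3 Exact adaptation

### 3.1 General idea

Let two chains hold independent fair bits $a$ and $b$. Adding a constant modulo 2 preserves a fair bit, so each chain might take that constant from the other. If they take turns, $a'=a+b$ and then $b'=b+a'$, the result is again a pair of independent fair bits. If instead $a'=a+b$ and $b'=b+a$, then $a'=b'$, and one more such step sends both chains to $0$.

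In the second scheme neither chain learned from itself, but each move used a sample that the other move replaced. We show that loops of this kind are the only obstruction.

### 3.2 Training plans

Consider $N$ chains, where chain $i$ has a target $f_i$ on a measurable space. A chain may itself be a whole EMC population. Moves $v=1,2,\dots$ are executed in order. Move $v$ acts on a prescribed nonempty set of chains. It replaces their current samples, its *inputs* $I(v)$, by new samples, its *outputs* $O(v)$. A *sample* $u$ is a position in the record, with value $X_u$, so a rejected proposal still creates a new sample.

Each move has a prescribed *training set* $D(v)$ of samples that exist before it. If a move reuses an earlier fit, $D(v)$ must include the data behind that fit. We call this whole schedule a *plan*. For a set $A$ of moves, $I(A)$, $O(A)$ and $D(A)$ denote unions. For a set $S$ of samples, $f_S$ is the product of their targets.

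Let $\pi_v$ be the product target of the chains on which $v$ acts. A *learner* is a family of jointly measurable Markov kernels $K_v(z;x,dy)$ that leave $\pi_v$ invariant for each fixed $z$. Given everything before move $v$,

$$X_{O(v)}\sim K_v(X_{D(v)};X_{I(v)},\cdot).$$

For quantitative statements we fix numbers $\epsilon_v\in[0,1)$ and assume

$$K_v(z;x,\cdot)\ge\epsilon_v\,\pi_v(\cdot)\quad\text{for all }z,x.\tag{1}$$

Taking $\epsilon_v=0$ imposes no condition.

In a *warm start*, the initial samples are independent with laws $f_i$, and we set $C=\emptyset$. In a *cold start*, they have arbitrary fixed values, and $C$ is the set of initial samples. A plan is *exact* if, for all targets and learners, the current samples have law $F=f_1\otimes\dots\otimes f_N$ after every move from a warm start. We write $\|\mu-\nu\|=\sup_E|\mu(E)-\nu(E)|$.

### 3.3 The cycle criterion and the worst-case error

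Draw an arrow $v\to w$ between moves whenever

$$I(w)\cap\bigl(O(v)\cup D(v)\bigr)\neq\emptyset .$$

The plan is *acyclic* if this graph has no directed cycle, where a loop counts as a cycle. For a finite plan, this means that the moves can be undone in some order, starting from the final samples, with every training set recovered before it is needed.

**Theorem 1**

(a) *A plan is exact if and only if it is acyclic.*

(b) *Suppose the plan has a cycle and every move acts on one chain. Fix any positive targets on finite spaces. Give each move any nonsingular invariant transition matrix $K_v$, and each move with $D(v)\ne\emptyset$ a second invariant transition matrix $K_v'\ne K_v$. Then some learner that only chooses between $K_v$ and $K_v'$ fails to preserve $F$.*

Part (b) shows that the obstruction does not depend on unusual targets or kernels. To measure its size, let $S$ be a finite set of samples, disjoint from $C$.

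**Definition** A nonempty finite set $A$ of moves is a *feedback set* for $S$ if every $v\in A$ has

- an input in $O(A)\cup D(A)\cup S\cup C$, and
- an output in $I(A)\cup D(A)\cup S$.

Retain each move $v$ independently with probability $1-\epsilon_v$. Let $\mathcal R$ be the set of retained moves, and put

$$\rho(S)=\mathbf P(\mathcal R\text{ contains a feedback set for }S).$$

**Theorem 2** *Fix a plan, the numbers $\epsilon_v$, and a warm or cold start.*

(a) *For all targets and all learners satisfying* (1),

$$\|\mathcal L(X_S)-f_S\|\le\rho(S).\tag{2}$$

(b) *Let every target be the law of an infinite sequence of fair bits, and let a cold start be at zero. There is a learner with reversible kernels satisfying* (1) *for which equality holds in* (2) *for all $S$ at once. For a given $S$, equality can be approached arbitrarily closely on finite spaces.*

Let $S_T$ be the current samples after move $T$. If every chain moves at least once, it follows that a plan is ergodic for all targets and all learners satisfying (1) if and only if $\rho(S_T)\to0$ for the cold start.

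### 3.4 Ergodicity without diminishing adaptation

Call a plan *regular* if every move acts on one chain and the moves fall into consecutive finite rounds of the following form. In each round, each chain makes exactly one *learning move*, and all other moves have empty training sets. In AEMC, with a population as one chain, the learning move is the data-mining sweep.

A regular plan is *repeating* if all rounds have the same pattern of moves and $\tau D(v)\subseteq D(\tau v)$, where $\tau$ shifts moves and samples forward by one round. This covers sliding windows and complete histories. Let $Y_k$ be the current samples after round $k$, and let $\bar g_m=m^{-1}\sum_{k=1}^m g(Y_k)$.

**Theorem 3** *Consider a regular plan, and learners whose learning moves satisfy* (1) *with $\epsilon_v=\epsilon\in(0,1)$.*

(a) *If the plan is acyclic, then for all targets, all such learners, every start and every measurable $g$ with values in $[0,1]$,*

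$$\|\mathcal L(Y_k)-F\|\le(1-\epsilon^N)^k,\qquad \mathbf E(\bar g_m-Fg)^2\le\frac{2}{m\epsilon^N},$$

*and $\bar g_m\to Fg$ almost surely.*

(b) *If the plan is repeating and has a cycle, then there are targets on a finite space, such a learner with reversible kernels, and a function $g$ of a single chain, for which $\liminf_m\bar g_m>Fg$ almost surely from every start.*

The bounds in (a) do not depend on the size or age of the training sets.

## 4 Applications

Several examples use the following idealized form of the AEMC proposal, with promising region $B$:

$$q_B=\epsilon f+(1-\epsilon)f(\cdot\mid B).\tag{3}$$

Let $w=dq_B/df$. Accepted moves of the independence sampler have density $\min\{w(x),w(y)\}$ with respect to $f$. The sampler therefore draws from $f$ with probability $\epsilon$. Otherwise it draws from $f(\cdot\mid B)$ if $x\in B$, and stays at $x$ if not.

### 4.1 The original AEMC algorithm

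Regard the population as one chain with target $f$. Round $k$ consists of $M$ EMC iterations and one sweep. Before the sweep, the tree is refitted to the EMC samples of that round with probability $p_k$, using independent coins and $p_1=1$. Like Ren et al., assume that every proposal dominates $1/\omega$ times each of the $n$ Boltzmann densities, where $1<\omega<\infty$. The sweep then satisfies (1) with $\epsilon=\omega^{-n}$. Every refit creates a loop.

**Proposition 1** *From any start, $\|\mathcal L(Y_k)-f\|\le\beta_k$, where $\beta_1=1-\epsilon$ and*

$$\beta_k=(1-\epsilon)\{p_k+(1-p_k)\beta_{k-1}\}.$$

*If the fitting rule and the invariant kernel of the EMC mode are arbitrary, the bound cannot be improved, even for $n=1$, finite spaces and proposals* (3). *If $p_k\sim ck^{-\delta}$ with $c,\delta>0$, then $\beta_k\sim p_k(1-\epsilon)/\epsilon$.*

The upper bound is a quantitative form of the usual diminishing adaptation argument. Its sharpness shows that the best general guarantee for $P_k=k^{-0.1}$ is of order $k^{-0.1}$.

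This order also occurs for a natural rule. Let $n=1$, and let the space be $\{0,1\}$ with $f(0)=a\in(1/2,1)$. Suppose the EMC iterations are perfect draws from $f$. Let the proposal $q_\Gamma$ put mass $r\in(1/2,1)$ on the best point $\Gamma$ among the $M$ training samples.

This sweep has kernel $\lambda_\Gamma\delta_x+(1-\lambda_\Gamma)f$, where $\lambda_\gamma=1-\min_xq_\gamma(x)/f(x)$. Thus

$$\lambda_1=1-\frac{1-r}{a}>1-\min\Bigl\{\frac ra,\frac{1-r}{1-a}\Bigr\}=\lambda_0 .$$

Without a refit, $\Gamma$ is independent of the current state. With a refit, $\Gamma=1$ exactly when all $M$ samples equal $1$. Hence

$$\mathbf P(Y_k=0)=a-p_k\,a(1-a)^M(\lambda_1-\lambda_0).$$

Here, learning the promising region makes the optimum less likely than it should be.

### 4.2 Cross-trained AEMC

Start two populations, and run $M$ EMC iterations on the second. Then repeat the following steps.

1. Fit a tree to the samples that population 2 has produced since its last sweep, or since the start. Use it for one sweep of population 1, and then run $M$ EMC iterations on population 1.
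2. Do the same with the populations interchanged.

A new tree is fitted every time, and no extra evaluations of the objective function are needed per iteration.

This plan is regular and acyclic. Indeed, a sweep is never trained on a sample that precedes an already executed sweep of that sample's population. Any path of arrows from one sweep to another therefore goes forward in time. By Theorems 1 and 3, the algorithm is exact and, under the assumption of Sect. 4.1,

$$\|\mathcal L(Y_k)-f\otimes f\|\le(1-\omega^{-2n})^k$$

for any method of fitting the trees. Its exactness can also be seen by viewing it as a two-group ensemble sampler whose states are whole windows.

Theorem 1 shows that three natural variants are not exact.

- *Swapping trees simultaneously.* If both populations run EMC, swap trees and then sweep, the two sweeps lie on a cycle.
- *Leaving one chain out within a population.* Suppose a move of chain $i$ is trained on a sample of chain $j$, and a crossover or exchange has acted on $i$ and $j$ since that sample. That operator closes a cycle.
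- *Enlarging one training set by one sample.* A sample of the sweep's own population creates a cycle. So does a sample from before the other population's last sweep, because that sweep was trained on the first population.

More populations allow a little more memory. In a regular plan, let *epoch* $k$ of a chain run from the output of its $k$th learning move to the input of the next. Epoch $0$ begins with the initial sample.

A *window plan* is a regular plan specified by directed links $(i,j)$ between chains and integers $a_{ij}\le b_{ij}$. The $k$th learning move of chain $i$ is trained on epochs $k+a_{ij},\dots,k+b_{ij}$ of each chain $j$ to which it is linked, with negative indices omitted. The *width* of the link is $b_{ij}-a_{ij}+1$.

**Proposition 2** *In an exact window plan, the widths along any directed cycle of $L$ links sum to at most $2L-2$. Conversely, on a ring of $L\ge2$ chains, any positive integer widths with sum at most $2L-2$ are realized by an exact window plan.*

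The average width around a cycle is therefore below two epochs, however many chains take part. Observing both the input and the output of a learning move, as tuning by observed jump distances requires, takes width two. At least two links on every cycle must do without this information.

### 4.3 Burn-in of ensemble samplers

Let $N\ge2$ chains be updated in cyclic order, with each move trained on the current samples of the others and satisfying (1) with $\epsilon_v=\epsilon\in(0,1)$. This plan is exact. Without learning, the error after $T$ moves would be at most $N(1-\epsilon)^{\lfloor T/N\rfloor}$. One might therefore suspect that the factor $\epsilon^N$ in Theorem 3 comes only from the proof.

**Proposition 3** *For $T\ge N$ and a cold start, the worst-case total variation error of the current samples after $T$ moves is*

$$\theta_T=\mathbf P\bigl(T\text{ independent Bernoulli}(\epsilon)\text{ trials contain no }N\text{ consecutive successes}\bigr).$$

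*The supremum is unchanged if we allow only independence samplers for the uniform target on $[0,1)$, with proposals* (3) *in which $B$ is a union of at most $N+1$ intervals chosen by a time-dependent rule.*

Since $\theta_T\ge1-T\epsilon^N$, sharing information can raise the burn-in from order $N\log N$ moves to at least $\epsilon^{-N}/2$.

## 5 Conclusions

For prescribed training sets, correctness under every learning rule is decided by a cycle test. Under (1), the worst-case error is a percolation probability that depends only on the plan and the numbers $\epsilon_v$. For AEMC, alternating between two populations removes the need for a decreasing learning rate.

Our extremal learners are deliberately adversarial, and a particular rule on a cyclic plan may have a small bias or none. The constant $\omega^{-2n}$ can be tiny, and we have not tested whether cross-training improves optimization in practice. It would be interesting to extend the criterion to training sets that depend on the outcomes of the moves, so as to include the method of Holden et al. (2009).

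## Appendix

We prove Theorem 2 in Appendix A, Theorems 1 and 3 in Appendices B and C, and the propositions in Appendix D. One observation is used throughout. The outputs of the last move of a feedback set $A$ are not in $I(A)\cup D(A)$, so

$$\text{the last move of a feedback set for }S\text{ has an output in }S.\tag{4}$$

In particular, each $S$ has finitely many feedback sets.

## Appendix A: Proof of Theorem 2

### A.1 Upper bound

Stop after a move $T$ by which all samples in $S$ exist. By (1),

$$K_v=\epsilon_v\pi_v+(1-\epsilon_v)R_v,$$

where $R_v(z;\cdot,\cdot)$ is a $\pi_v$-invariant Markov kernel. We may thus draw $\mathcal R$ first, use $R_v$ for retained moves, and draw from $\pi_v$ for the others. It suffices to show that $X_S$ has conditional law $f_S$ whenever $\mathcal R$ contains no feedback set.

Fix such an $\mathcal R$. The bounded signed kernels $\Delta_v=R_v-\pi_v$ satisfy

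$$\int_y\Delta_v(z;x,dy)=0,\qquad\int_x\pi_v(dx)\,\Delta_v(z;x,\cdot)=0.\tag{5}$$

For bounded measurable $g$, write the conditional expectation of $g(X_S)$ as an iterated integral, and expand each $R_v$ as $\pi_v+\Delta_v$. This gives one term $J_A$ for each $A\subseteq\mathcal R\cap\{1,\dots,T\}$. In $J_A$, the moves of $A$ use $\Delta_v$ and all others use $\pi_v$. Since $S\cap C=\emptyset$, we have $J_\emptyset=f_Sg$.

Let $A\ne\emptyset$. As $A$ is not a feedback set, some $v\in A$ violates one of the two conditions.

Suppose $v$ has no output in $I(A)\cup D(A)\cup S$. Then neither $g$ nor any later factor depends on its outputs, and the first identity in (5) gives $J_A=0$.

Suppose $v$ has no input in $O(A)\cup D(A)\cup S\cup C$. Each input is then a warm initial sample or an output of a move outside $A$. In either case it is integrated against its own target, as a separate factor. A sample is an input of at most one move, so these variables occur nowhere else except as the starting point of $\Delta_v$. By Fubini's theorem we may integrate them immediately before move $v$. The second identity in (5) gives $J_A=0$. This proves (a).

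### A.2 A learner for one feedback set

Let every chain take values in $V=\{0,1\}^b$, $1\le b\le\infty$, with the fair-bit target and addition modulo 2. A cold start is at zero.

**Lemma 1** *Let $A$ be a feedback set for $S$. There are a nonempty $S'\subseteq S$ and, for each $v\in A$, $\pi_v$-preserving involutions $\Phi_v^z$ with the following property. If $X_{O(v)}=\Phi_v^{X_{D(v)}}(X_{I(v)})$ for all $v\in A$, then $\sum_{u\in S'}X_u=0$.*

*Proof* Let $I^*(v)$ and $O^*(v)$ be the nonempty sets of inputs and outputs of $v$ that satisfy the respective conditions in the definition of a feedback set. Among all these sets, a sample in $I(A)\cap O(A)$ occurs exactly twice, and any other sample occurs at most once. Let $\partial A$ be the set of samples that occur once. Then $\partial A\subseteq D(A)\cup S\cup C$, and $S'=\partial A\cap S$ is nonempty by (4).

Assign each $u\in\partial A\setminus(S\cup C)$ to one move $v\in A$ with $u\in D(v)$. Let $c_v$ be the sum of the values assigned to $v$, which is a function of $X_{D(v)}$.

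Fix $v\in A$, and let $P$ and $Q$ be the sets of chains that carry $I^*(v)$ and $O^*(v)$. Choose a set $E$ of chains that meets each of $P$ and $Q$ exactly once: a common chain if there is one, and otherwise one chain from each. Let $\Phi_v$ add

$$s=c_v+\sum_{i\in P}x_i+\sum_{i\in Q}x_i$$

to every $x_i$ with $i\in E$. Both sums change by $s$, so $s$ itself is unchanged. For fixed $c_v$, the map is therefore an affine involution in each bit position, and it preserves $\pi_v$. It gives

$$\sum_{u\in O^*(v)}X_u+\sum_{u\in I^*(v)}X_u=c_v .$$

Summing over $v\in A$ yields $\sum_{u\in\partial A}X_u=\sum_{u\in\partial A\setminus(S\cup C)}X_u$. Samples in $C$ are zero, so the claim follows. □

### A.3 Equality

Let the state of each chain consist of one block $V$, with $b=\infty$, for each pair $(S,A)$ such that $A$ is a feedback set for $S$. There are at most countably many pairs, so this is again a sequence of fair bits. (If there are none, (a) already gives equality.)

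Let $\Phi_v$ act on block $(S,A)$ as in Lemma 1 if $v\in A$, and as the identity otherwise. The kernels

$$K_v(z;x,\cdot)=\epsilon_v\pi_v+(1-\epsilon_v)\,\delta_{\Phi_v^z(x)}\tag{6}$$

are reversible and satisfy (1).

If $A\subseteq\mathcal R$, then $X_S$ satisfies the equation of Lemma 1 in block $(S,A)$. So at least one of these finitely many equations holds with probability at least $\rho(S)$. Under $f_S$, each has probability zero. This gives equality in (2).

For a fixed $S$ with $m$ feedback sets, use only their $m$ blocks, with $b$ finite. The error is then at least $\rho(S)-m2^{-b}$. □

## Appendix B: Proof of Theorem 1

*Part* (a). Apply Theorem 2 with a warm start and all $\epsilon_v=0$. The plan is exact if and only if no $S_T$ has a feedback set.

Let $A$ be a feedback set for $S_T$. By (4), $A\subseteq\{1,\dots,T\}$, so no input of $A$ lies in $S_T$. Every move of $A$ therefore receives an arrow from a move of $A$, and there is a cycle.

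Conversely, let a cycle lie in $\{1,\dots,T\}$, and let $A$ be the set of moves reachable from it within $\{1,\dots,T\}$. Every move of $A$ has an input in $O(A)\cup D(A)$. Each of its outputs is in $S_T$ or is an input of a move of $A$. Thus $A$ is a feedback set for $S_T$. □

When every move acts on one chain, we identify a move with its output. Write $v\rightsquigarrow w$ if $D(v)$ contains a sample that lies strictly before $w$ on the chain of $w$.

**Lemma 2** *If every move acts on one chain, the plan has a cycle if and only if $\rightsquigarrow$ has one. A shortest cycle of $\rightsquigarrow$ visits each chain at most once.*

*Proof* Arrows due to outputs go forward along a chain, so every cycle contains an arrow due to a training set. The relation $v\rightsquigarrow w$ says exactly that one training arrow, followed by zero or more forward arrows, leads from $v$ to $w$. This proves the first claim.

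Suppose a cycle of $\rightsquigarrow$ contains $w$ and a later move $w'$ of the same chain. The predecessor of $w$ on the cycle is also related to $w'$, which gives a shorter cycle. □

A cyclic plan of this kind therefore has moves $v_l$ and samples $u_l$, indexed by $l\in\mathbf Z/L\mathbf Z$, on distinct chains $i_l$, with

$$u_l<v_l\text{ on chain }i_l,\qquad u_l\in D(v_{l-1}).\tag{7}$$

*Part* (b). Take (7) and $T\ge\max_lv_l$. Let $v_l$ use $K'_{v_l}$ if $X_{u_{l+1}}=z_{l+1}$ and $K_{v_l}$ otherwise, for points $z_l$ chosen below. Every other move $v$ uses $K_v$.

Put $\Delta_l=K'_{v_l}-K_{v_l}$. The kernel of $v_l$ is $K_{v_l}+\mathbf 1\{X_{u_{l+1}}=z_{l+1}\}\Delta_l$. Expand the law of $X_{S_T}$ according to the set $J$ of indices $l$ at which the second summand is taken. Each term is a product over chains. Chain $i_l$ carries $\Delta_l$ if $l\in J$, and carries the indicator of $X_{u_l}=z_l$ if $l-1\in J$.

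The term $J=\emptyset$ is $F$. If $J$ is nonempty and proper, some $l\in J$ has $l-1\notin J$. The factor of chain $i_l$ then vanishes, because $f_{i_l}\Delta_l=0$. Hence

$$\mathcal L(X_{S_T})-F=\bigotimes_l\Bigl[f_{i_l}(z_l)\,(U_l\Delta_lW_l)(z_l,\cdot)\Bigr]\otimes\bigotimes_{i\notin\{i_l\}}f_i .$$

Here $U_l$ is the product of the matrices $K_v$ on chain $i_l$ strictly between $u_l$ and $v_l$, and $W_l$ is the product of those after $v_l$ up to time $T$. Both are nonsingular, so $U_l\Delta_lW_l$ has a nonzero row. Choosing $z_l$ to index that row makes the difference nonzero. □

## Appendix C: Proof of Theorem 3

*Part* (a). It suffices to treat a cold start. Let $S$ be the samples of $Y_k$, and set $\epsilon_v=0$ for moves that are not learning moves. Suppose that no learning move of some round $r\le k$ is retained. We claim that $\mathcal R$ contains no feedback set.

Suppose $A\subseteq\mathcal R$ is one. Call a move *late* if it comes after the round-$r$ learning move of its own chain. By (4), the last move of $A$ is late.

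Let $w\in A$ be late, with input $u$. Then $u$ is the output of a round-$r$ learning move or of a late move, and $u\notin S\cup C$. So $u\in O(v)\cup D(v)$ for some $v\in A$.

- If $u\in O(v)$, then $v$ is late, since it is retained.
- If $u\in D(v)$, then $v$ is a retained learning move executed after $u$ was produced. It belongs to a round after $r$, so it is late.

Every late move of $A$ thus receives an arrow from a late move of $A$. This contradicts acyclicity and proves the claim. The rounds are independent under the law of $\mathcal R$, so $\rho(S)\le(1-\epsilon^N)^k$, and Theorem 2 gives the first bound.

Conditionally on the history $\mathcal F_s$ of the first $s$ rounds, the old samples are constants. The remaining moves form a regular acyclic plan with a cold start. Hence

$$|\mathbf E[g(Y_k)\mid\mathcal F_s]-Fg|\le(1-\epsilon^N)^{k-s},\qquad k\ge s.$$

It follows that

$$\mathbf E(\bar g_m-Fg)^2\le m^{-2}\sum_{s,k\le m}(1-\epsilon^N)^{|k-s|}\le\frac2{m\epsilon^N}.$$

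The Borel–Cantelli lemma gives almost sure convergence along $m=j^2$. Boundedness of $g$ extends it to all $m$.

*Part* (b). Take (7), with indices $1,\dots,L$. Choose $h\ge1$ such that $\tau^hu_l\ge v_l$ for all $l$. For $l\ge2$, put $e_l=\tau^{(L+1-l)h}u_l$. Let $e_1$ be the last sample of chain $i_1$ in a round $k_0$ so large that $e_1\ge\tau^{Lh}u_1$. Let $A$ consist of the moves $v$ of chain $i_l$ with $u_l<v\le e_l$, for all $l$.

Each $v_l$ lies in $A$, so each $u_l$ lies in $D(A)$. For $l\ge2$, the repeating property gives $e_l\in D(\tau^{(L+1-l)h}v_{l-1})$. That move lies in $A$, because

$$u_{l-1}<\tau^{(L+1-l)h}v_{l-1}\le\tau^{(L+2-l)h}u_{l-1}\le e_{l-1}.$$

Thus $A$ is a feedback set for $\{e_1\}$ with $C=\emptyset$. By (4), it lies in the first $k_0$ rounds. Its shifts $\tau^{jk_0}A$, $j\ge0$, are disjoint feedback sets for the samples $\tau^{jk_0}e_1$.

On the single block $\{0,1\}^b$, apply Lemma 1 to each shift, and let $\Phi_v$ be the identity for all other moves. Use the kernels (6) with $\epsilon_v=\epsilon$ for every move. Whatever the start, the sample $\tau^{jk_0}e_1$ is zero whenever $\tau^{jk_0}A\subseteq\mathcal R$. The latter events are independent, each with probability $(1-\epsilon)^{|A|}$.

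Let $g$ indicate that chain $i_1$ is at zero. The strong law of large numbers gives $\liminf_m\bar g_m\ge(1-\epsilon)^{|A|}/k_0$. This exceeds $Fg=2^{-b}$ when $b$ is large. □

## Appendix D: Proofs of the propositions

### D.1 Proposition 1

Condition on the refit coins, and let $j\le k$ be the round of the last refit. Up to round $k$, no training set contains a sample later than the input of sweep $j$. By (4), a feedback set for $Y_k$ contains sweep $k$. Applying the input condition repeatedly, it contains every move back to sweep $j$. The conditional error is therefore at most $(1-\epsilon)^{k-j+1}$. The mean of this quantity satisfies the stated recursion.

For sharpness, take the uniform target on $\{1,\dots,m^2\}$ and $G=\{1,\dots,m\}$. Let the EMC mode leave the state unchanged. At each refit, use (3) with $B=G\cup\{\text{current state}\}$. If sweeps $j,\dots,k$ are all retained, then $Y_k$ is uniform on $B$. Hence

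$$\mathbf P(Y_k\in G)-f(G)\ge\beta_k\frac m{m+1}-\frac1m,$$

which tends to $\beta_k$ as $m\to\infty$.

Finally, for large $k$ the ratio $t_k=\beta_k/p_k$ satisfies $t_k=(1-\epsilon)(1+\alpha_kt_{k-1})$, where $\alpha_k=(1-p_k)p_{k-1}/p_k\to1$. So $t_k\to(1-\epsilon)/\epsilon$. □

### D.2 Proposition 2

Write $(i,k)$ for the $k$th learning move of chain $i$. Take $k$ large, and let sums run over a directed cycle of $L$ links.

The move $(i,k)$ is executed strictly after $(j,k+b_{ij})$. Going around the cycle gives $\sum b_{ij}\le-1$.

Also, $(i,k)\rightsquigarrow(j,k')$ exactly when $k'\ge k+a_{ij}+1$. If $\sum(a_{ij}+1)\le0$, these relations close into a cycle. By Lemma 2 and Theorem 1, exactness forces $\sum a_{ij}\ge1-L$. The total width is thus at most $-1+(L-1)+L=2L-2$.

Conversely, link chain $l$ to chain $l+1$ modulo $L$, with width $w_l$. Put $b_l=0$ for $l<L$, $b_L=-1$, and $a_l=b_l-w_l+1$. In each round, let chains $L,L-1,\dots,1$ in turn make their learning move and complete their epoch. Every training set then exists when it is needed.

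A cycle of $\rightsquigarrow$ would consist of learning moves and would go around the ring a whole number of times. Each turn raises the round index by at least

$$\sum_l(a_l+1)=2L-1-\sum_lw_l\ge1,$$

so there is no cycle. □

### D.3 Proposition 3

Number the initial samples $1-N,\dots,0$. Move $k$ has input $k-N$, output $k$, and training set $\{k-N+1,\dots,k-1\}$. Note that $\theta_T$ is the probability that every block of $N$ consecutive moves in $\{1,\dots,T\}$ contains a retained move.

*Upper bound.* Suppose that none of the moves $k+1,\dots,k+N$ is retained, where $0\le k\le T-N$, and that $A\subseteq\mathcal R$ is a feedback set for $S_T$. By (4), $A$ contains a move beyond $k+N$. Let $w$ be the first. Its input $w-N$ is not in $S_T\cup C$. Only the moves $w-N,\dots,w-1$ produce that sample or train on it, and none of them is in $A$. This contradiction gives $\rho(S_T)\le\theta_T$.

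*Lower bound.* Start all chains at $0$. Take positive integers $m_0\ge m_1\ge\dots\ge m_T$, and put $m_j=m_0$ for $j<0$. Divide $[0,1)$ into $m_k$ equal intervals, called $k$-cells. Divide $[0,1/m_k)$ into intervals of length $m_k^{-N}$, and label these by the $(N-1)$-tuples of $k$-cells. Let $G_k$ be the interval whose label lists the $k$-cells containing $X_{k-N+1},\dots,X_{k-1}$. A chain that lands in $G_k$ thus records where the others are.

Let $U_k$ be the union of the following intervals:

- the interval $[0,1/m_{k-N})$;
- for each $j$ with $\max(1,k-N+1)\le j\le k-1$ and $X_j<1/m_j$, the $j$-cell that the label of $X_j$ lists for sample $k-N$.

Both $G_k$ and $U_k$ depend only on the training set of move $k$, and $U_k$ has length at most $N/m_{k-1}$. Use (3) with $B=G_k\cup U_k$.

Say that move $k$ *fails* if it is retained, $X_{k-N}\in U_k$, and $X_k\notin G_k$. This has probability at most $Nm_k^N/m_{k-1}$.

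By construction, $X_{k-N}\in U_k$ if $k\le N$, or if $X_j\in G_j$ for some $j\in\{k-N,\dots,k-1\}$. Suppose that no move fails and that every block of $N$ moves contains a retained move. By induction, every retained move $k$ has $X_k\in G_k$. In particular, one of the last $N$ samples lies in $[0,1/m_T)$. Under $F$ this event has probability at most $N/m_T$. The error is therefore at least

$$\theta_T-\frac N{m_T}-\sum_{k=1}^T\frac{Nm_k^N}{m_{k-1}} .$$

Choosing $m_T,m_{T-1},\dots,m_0$ large in turn makes this arbitrarily close to $\theta_T$. □
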